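# Bounded-Size Estimators for Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable propensity scoring algorithms see the control group only through a small parameter vector. We ask what accuracy is possible when that summary has $B$ bits. We assume a bounded kernel, a regression function in its unit ball, bounded noise variance, a bounded density ratio, and at least as many controls as treated units. For every such kernel we bound the risk of all estimators from below in terms of Kolmogorov widths, and we attain the same expression with $O(B)$ weighted control points. For the Gaussian kernel on a suitable finite set of high-dimensional covariates, with $m$ treated units and density ratio at most 2, the optimal root mean squared error is $m^{-1/2}+(mB)^{-1/4}+B^{-1}$ up to logarithms. On the same set, nonnegative weights chosen without the outcomes can achieve only $m^{-1/2}+B^{-1/2}$. This class includes logistic regression, kernel mean matching and maximum entropy mean matching.

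## 1 Introduction

Propensity scoring [19] estimates how a control population would have responded to a treatment given to a differently composed group. Suppose a drug was used in one hospital and we want its average effect on the patients of a national registry. We reweight the treated patients until they resemble the registry. If the registry is large, or held elsewhere, the weights are computed from a summary of it, such as a vector of feature means. The size of the summary determines the cost. We would like to know how it determines the error.

Formally, we have $m$ treated covariates drawn from $p$, their outcomes, and $m'$ control covariates drawn from $q$. Agarwal, Li and Smola [1] gave $O(m+m')$-time versions of logistic regression (LR), kernel mean matching (KMM) [11] and maximum entropy mean matching (MEMM). They assume an explicit feature vector, for instance of random features [18], and treat its dimension as a constant. Their guarantees concern optimization error. Exact KMM has root-$m$ statistical error when the regression function lies in the kernel's Hilbert space [21]. This raises two questions. Can a small summary keep that rate? Do the three algorithms make the best use of the summary they have?

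In general the answer to both is no. Under Assumption 1 below, our contributions are as follows.

1. We prove a lower bound for every kernel and every estimator that exchanges $B$ bits between the control covariates and the treatment outcomes, in any number of rounds (Theorem 4).
2. We attain the same expression with a summary of $O(B)$ weighted control points, using KMM without its simplex constraint (Theorem 8). The two bounds differ by a constant rescaling of $B$ and by the number of bits needed to write down a point and its weight.
3. We construct a covariate set on which, for the Gaussian kernel, nonnegative outcome-blind weights can need quadratically more bits than signed ones (Theorem 11). On this set we determine the whole trade-off between bits, error and the $\ell_1$ norm of the weights, up to logarithms (Corollary 12).

Work on kernel quadrature and thinning [2, 9, 13] approximates the control mean embedding in norm with $D$ points. Inserting such a summary into KMM gives error $m^{-1/2}+D^{-1/2}$ for a general bounded kernel. We improve this to $m^{-1/2}+(mD)^{-1/4}+D^{-1}$. The last term has noiseless precedents in randomized quadrature [3, 17] and in the two-party estimation theory of Gopalan et al. [10], whose lower bounds use Gap-Hamming. The middle term comes from outcome noise, and makes the sample size and the summary size interact. The lower bounds in [2, 8] restrict the rank of an approximation or the number of kernel evaluations, whereas ours allow any computation. Unconstrained KMM and its equivalence with ridge regression are studied in [14, 7], and ridge regression under a bounded density ratio in [15], all without a size limit. Our main external tools are an inequality of Hadar, Liu, Polyanskiy and Shayevitz [12] and the sub-isotropic rounding of Bansal and Garg [4, 5].

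## 2 Propensity Scoring with a Bounded Summary

Let $X_p=(x_1,\dots,x_m)$ and $X_q=(x'_1,\dots,x'_{m'})$ be independent iid samples from $p$ and $q$ on a space $\mathcal X$. Let $y_i$ be the outcome at $x_i$.

**Assumption 1 (Model)** *The kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is measurable, has a separable Hilbert space $\mathcal H$, and satisfies $k(x,x)\le1$. The density ratio $\beta=dq/dp$ is at most a known constant $C\ge2$, and $m'\ge m$. The pairs $(x_i,y_i)$ are iid and independent of $X_q$, with $\mathbf E[y|x]=f(x)$, $\|f\|_{\mathcal H}\le1$ and $\mathrm{Var}(y|x)\le1$.*

We estimate
$$\tau=\mathbf E_{x\sim q}f(x)=\langle f,\mu\rangle,\qquad \mu=\mathbf E_{x\sim q}\phi(x).$$
The treatment effect is $\tau$ minus the mean control outcome, which needs no reweighting. The *risk* $\mathcal R$ of an estimator is the supremum of $\mathbf E(\hat\tau-\tau)^2$ over all instances satisfying Assumption 1, with $k,C,m,m'$ fixed. We write $n=m/C$ for the effective sample size and $c$ for positive absolute constants.

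**Bounded-Size Estimators** A *$B$-bit estimator* is a protocol between two parties with shared randomness. The design party holds $(X_p,X_q)$ and the outcome party holds $(X_p,y)$. They exchange at most $B$ bits, in any number of rounds, and the outcome party announces $\hat\tau$. Neither party is limited in time or memory.

A *$B$-bit weighting estimator* is the following special case. The design party sends one message, and
$$\hat\tau=\sum_{i=1}^m\alpha_iy_i,$$
where $\alpha$ depends only on $X_p$, the message and the shared randomness.

All three algorithms of [1] have this form. With $D$ features, they compute $O(D)$ numbers from the covariates and derive the weights from those numbers and $X_p$. At $O(\log m)$ bits of precision, $B=O(D\log m)$, however many passes are made. In all three the weights are nonnegative.

**Widths** The kernel enters our bounds through its squared Kolmogorov widths
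$$w_r=\inf_{\dim V\le r}\ \sup_{x\in\mathcal X}\ \mathrm{dist}(\phi(x),V)^2,\qquad 1\ge w_1\ge w_2\ge\cdots,$$
where $V$ ranges over subspaces of $\mathcal H$. For an integer $D\ge1$, let $r_*$ be the least integer $r\ge1$ with $r^2\ge nDw_r$, and put
$$\Psi(n,D)=\frac1n+\frac{w_D}{D^2}+\frac{r_*}{nD}.\tag{1}$$
Since $r_*\le\lceil\sqrt{nD}\rceil$, we always have $\Psi\le 2/n+(nD)^{-1/2}+D^{-2}$. This is the order of $\Psi$ whenever $w_r\ge c$ for all $r\le n$.

For a distribution $\pi$, let $\Sigma_\pi=\mathbf E_\pi[\phi\otimes\phi]$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. If $P$ is the projection onto a subspace of dimension at most $r$, then $\sum_{j>r}\sigma_j\le\mathbf E_\pi\|(I-P)\phi\|^2$. Hence
$$\sum_{j>r}\sigma_j\le w_r,\qquad \mathcal N(\lambda):=\mathrm{tr}\,\Sigma_q(\Sigma_q+\lambda)^{-1}\le\min\Big\{\frac1\lambda,\ r+\frac{w_r}\lambda\Big\}.\tag{2}$$

## 3 A Lower Bound for All Estimators

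We hide a weak correlation between the control distribution and the regression function. The first ingredient is a set of points at which $f$ can take independent values. It comes from the classical maximal-volume argument.

**Lemma 2** *If $w_r>0$, there are $z_0,\dots,z_r\in\mathcal X$ and $e_0,\dots,e_r\in\mathcal H$ with $e_j(z_i)=\delta_{ij}$ and $\|e_j\|^2\le2/w_r$.*

**Proof** The Gram determinant of $r+1$ points has a finite supremum, which is positive because $w_r>0$. Choose points attaining at least half of it. Let $V_j$ be the span of the $\phi(z_i)$ with $i\ne j$. Replacing $z_j$ by $x$ multiplies the determinant by
$$\mathrm{dist}(\phi(x),V_j)^2/\mathrm{dist}(\phi(z_j),V_j)^2,$$
so this ratio is at most 2 for all $x$. Thus $\mathrm{dist}(\phi(z_j),V_j)^2\ge w_r/2$. Let $e_j$ be the component of $\phi(z_j)$ orthogonal to $V_j$, divided by its squared norm. ■

The second ingredient says that weak correlations are expensive to detect.

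**Theorem 3 ([12], inequality (10) and Theorems 4–5)** *Let two parties hold $U,Y\in\mathbb R^r$, where the $(U_j,Y_j)$ are iid pairs of standard Gaussians with correlation $\varrho$. Let $P^\varrho$ be the law of the transcript of a randomized interactive protocol with at most $2^b$ transcripts. Then $\mathrm{KL}(P^\varrho\|P^0)\le\varrho^2b\ln2$.*

Shared randomness is covered by conditioning on it.

**Theorem 4** *Under Assumption 1, suppose $nw_1\ge1$. For every integer $B\ge1$, every $B$-bit estimator has risk*
$$\mathcal R\ge c\,\Psi(n,4000B).$$

**Proof** Put $D=4000B$. All instances below have standard Gaussian noise.

*The parametric term.* Apply Lemma 2 with $r=1$. Take $q=\delta_{z_1}$, $p(z_1)=1/C$, $p(z_0)=1-1/C$, and $f=\pm he_1$ with $h^2=1/(4n)$. Then $\|f\|\le1$ and $\tau=\pm h$. The two laws of the data have divergence $2nh^2=1/2$, so their total variation distance is at most $1/2$. Therefore
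$$\mathcal R\ge h^2/4=1/(16n).\tag{3}$$

*A family of instances.* We next show that, for all integers $r$ with $D\le r\le n$,
$$\mathcal R\ge c\min\Big\{\frac{w_r}r,\ \frac{w_r}{rD}+\frac r{nD}\Big\}.\tag{4}$$
We may assume $w_r>0$. Take the points of Lemma 2 and set
$$h^2=\frac{w_r}{100r},\qquad L=\Big\lceil\frac{2n}r\Big\rceil\le\frac{3n}r,\qquad \vartheta^2=\min\Big\{1,\ \frac{1+1/(h^2L)}{4B}\Big\}.$$
Note that $r\vartheta^2\ge r/(4B)\ge1000$.

Let $(U_j,G_j)$, $1\le j\le r$, be iid pairs of standard Gaussians. Their correlation is $0$ under hypothesis $H_0$ and $\vartheta$ under $H_1$. For $1\le j\le r$ define
$$p(z_j)=\frac1{Cr},\qquad q(z_j)=\frac{\mathbb 1\{U_j>0\}}r,\qquad f=h\sum_{j=1}^rG_je_j,$$
and put the remaining mass of both distributions on $z_0$. Since $C\ge2$, we have $q\le Cp$. Also $\mathbf E\|f\|^2\le0.02$, so Assumption 1 holds with probability at least $0.98$.

The target is $\tau=\frac hr\sum_jG_j\mathbb 1\{U_j>0\}$. Its variance is at most $h^2/r$. Its mean is $0$ under $H_0$ and $\delta=h\vartheta/\sqrt{2\pi}$ under $H_1$. Consider the test that declares $H_1$ when $\hat\tau>\delta/2$. It can err only if $\|f\|>1$, or $|\tau-\mathbf E\tau|\ge\delta/4$, or $|\hat\tau-\tau|\ge\delta/4$. Under either hypothesis its error probability is therefore at most
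$$0.02+\frac{32\pi}{r\vartheta^2}+\frac{16\mathcal R}{\delta^2}\le0.121+\frac{16\mathcal R}{\delta^2}.\tag{5}$$

*Equalizing the counts.* The number $N_j$ of occurrences of $z_j$ in $X_p$ has mean $n/r$ and variance at most $n/r$. Using $x-a\le x^2/(4a)$ with $a=L-n/r\ge n/r$, we get $\mathbf E(N_j-L)_+\le1/4$.

Modify the experiment by replacing the outcomes at $z_j$, after the first $L$, with pure noise. The divergence between the original and modified experiments is
$$\tfrac12h^2\sum_j\mathbf E\big[(N_j-L)_+G_j^2\big]\le rh^2/8\le1/800.$$
By Pinsker's inequality, the bound (5) grows by at most $0.025$.

*Simulation.* Let $Y_j$ be the average of $L$ independent $N(hG_j,1)$ variables, divided by $\sqrt{h^2+1/L}$. The pairs $(U_j,Y_j)$ are iid standard Gaussian pairs. Their correlation is $0$ under $H_0$, and under $H_1$ it satisfies
$$\varrho^2=\frac{\vartheta^2}{1+1/(h^2L)}\le\frac1{4B}.$$
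Two parties holding $U$ and $Y$ can simulate the modified experiment without communication. They draw $X_p$ from shared randomness. The first party knows $q$ and draws $X_q$. The second recreates the $L$ outcomes at each $z_j$ from their average, since the deviations from the average have a known law and are independent of $(U,G,Y)$. All other outcomes are pure noise.

The parties run the estimator and append the result of the test, using $B+1$ bits. By Theorem 3 and Pinsker's inequality, the two transcript laws are within total variation $1/2$. Hence the test errs with probability at least $1/4$ under one hypothesis. Comparing with (5), increased by $0.025$, gives $\mathcal R\ge\delta^2/160$. Since
$$h^2\vartheta^2=\min\{h^2,\ (h^2+1/L)/(4B)\},$$
this proves (4).

*Choosing $r$.* If $D\le n$, then (4) with $r=D$ gives $\mathcal R\ge cw_D/D^2$. If $D>n$, this follows from (3).

If $r_*\le2D$, then (3) also covers the term $r_*/(nD)$. Otherwise take $r=r_*-1\ge D$. Minimality of $r_*$ gives $r^2<nDw_r\le nD$. So $r<n$ and $w_r/r>r/(nD)$, and (4) gives $\mathcal R\ge c\,r_*/(nD)$. ■

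## 4 Mean Matching with a Balanced Subsample

We replace $\mu$ by a random sparse vector $\nu$. The error $\nu-\mu$ may be fairly large in norm. What matters is that it has mean zero and small variance in each fixed direction.

### 4.1 Summarizing the Control Group

The next lemma is a form of sub-isotropic rounding [4, 5]. We include a short existence proof; [4] gives a polynomial-time procedure of this kind.

**Lemma 5** *Let $W\subseteq\mathbb R^N$ be a subspace of dimension at most $s$ containing the all-ones vector $\mathbf 1$, and let $P_W$ be the projection onto it. There is a random probability vector $\omega$ with at most $3s$ nonzero entries such that*
$$\mathbf E\omega=\mathbf 1/N,\qquad \mathrm{Cov}(\omega)\preceq\frac2{Ns}(I-P_W).$$

**Proof** If $N\le3s$, take $\omega=\mathbf 1/N$. Assume $N>3s$.

For a set $J$ of at least $2s$ coordinates, let $W_J$ consist of the vectors of $W^\perp$ supported on $J$. Then $\dim W_J\ge|J|/2$. We claim that some $Q\succeq0$ of trace one, with range in $W_J$, satisfies $Q\preceq2\,\mathrm{diag}\,Q$.

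By the minimax theorem, it suffices to find, for each $M\succeq0$ on $\mathbb R^J$, a unit vector $v\in W_J$ with $v^\top Mv\le2v^\top(\mathrm{diag}\,M)v$. By continuity we may assume $M\succ0$. Put $\Delta=\mathrm{diag}\,M$. The matrix $\Delta^{-1/2}M\Delta^{-1/2}$ has trace $|J|$, so more than half of its eigenvalues are at most 2. The span of the corresponding eigenvectors meets $\Delta^{1/2}W_J$ nontrivially. This proves the claim.

Now consider laws of a vector $a\in[0,1]^N$ such that
$$\mathbf Ea=\tfrac sN\mathbf 1,\qquad a-\mathbf Ea\perp W,\qquad \mathrm{Cov}(a)\preceq2\,\mathrm{diag}\,\mathrm{Cov}(a).$$
They form a nonempty weakly compact set. Choose one that maximizes $\mathrm{tr}\,\mathrm{Cov}(a)$.

Suppose that $a$ has at least $2s$ fractional entries with positive probability. Then for some such set $J$ and some $\eta>0$, the event that $a_j\in[\eta,1-\eta]$ for all $j\in J$ has probability $\pi>0$. On this event add $\eta v$ to $a$, where $v\in W_J$ is an independent symmetric unit vector with covariance $Q$. (Take an eigenvector of $Q$ with probability equal to its eigenvalue, and give it a random sign.) The covariance increases by $\pi\eta^2Q$ and all constraints persist. This contradicts maximality.

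The entries of $a$ sum to $s$, so at most $s$ of them equal one. Hence at most $3s$ are nonzero. Finally, $\mathrm{Var}(a_j)\le s/N$ and $\mathrm{Cov}(a)$ vanishes on $W$. Take $\omega=a/s$. ■

**Lemma 6** *For each integer $D\ge1$, one can form from $X_q$ a random convex combination $\nu$ of at most $9D$ of the $\phi(x'_j)$ such that $\mathbf E\nu=\mu$ and $\Gamma=\mathrm{Cov}(\nu)$ satisfies*
$$\Gamma\preceq\Big(\frac1D+\frac1{m'}\Big)\Sigma_q,\qquad\|\Gamma\|\le\frac{w_D}{D^2}+\frac1{m'},\qquad\mathrm{tr}\,\Gamma\le\frac{w_D}D+\frac1{m'}.$$

**Proof** Let $W$ be spanned by $\mathbf 1$ and the top $2D$ eigenvectors of the kernel matrix of $X_q$ (all of them if $m'\le 2D$). Apply Lemma 5 with $s=2D+1$ and put $\nu=\sum_j\omega_j\phi(x'_j)$. The laws satisfying Lemma 5 form a compact set with closed graph in $P_W$, so the choice can be made measurably.

Given $X_q$, the mean of $\nu$ is the empirical mean embedding. Its covariance is at most $\hat\Sigma^{>2D}/D$, where $\hat\Sigma^{>2D}$ is the empirical second moment operator with its top $2D$ eigenvalues removed. This operator is dominated by the empirical second moment, whose mean is $\Sigma_q$. By (2), its trace is at most $w_D$ and its norm is at most $w_D/D$. It remains to add the covariance of the empirical mean, which is at most $\Sigma_q/m'$. ■

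### 4.2 Signed Weights

Let $K$ be the kernel matrix of $X_p$ and let $u_i=\langle\phi(x_i),\nu\rangle$. We use the weights
$$\alpha=(K+n\lambda I)^{-1}u.\tag{6}$$
They solve the quadratic KMM program of [1, eq. (16)], with target $\nu$ and with the simplex constraint removed.

**Lemma 7** *Under Assumption 1, let $\nu$ be independent of the treatment data, with mean $\mu$ and covariance $\Gamma\preceq g\Sigma_q$. For $\lambda\ge1/n$, the weights (6) satisfy*
$$\mathbf E(\hat\tau-\tau)^2\le2\lambda+\frac2n+\|\Gamma\|+\frac{2g\,\mathcal N(\lambda)}n,\qquad\mathbf E\|\alpha\|_1^2\le2C\big(1+g\,\mathcal N(\lambda)\big).$$

**Proof** Put $t=\lambda/C\ge1/m$, $\hat\Sigma=\frac1m\sum_i\phi(x_i)\otimes\phi(x_i)$ and $A=(\hat\Sigma+t)^{-1}$. We first prove
$$\mathbf EA\preceq2(\Sigma_p+t)^{-1}\preceq2C(\Sigma_q+\lambda)^{-1},\tag{7}$$
an operator analogue of [16, Lemma 2]. For any $v\in\mathcal H$,
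$$\langle v,Av\rangle=\min_{a\in\mathbb R^m}\ \frac{\|a\|^2}m+\frac1t\Big\|v-\frac1m\sum_ia_i\phi(x_i)\Big\|^2.$$
Insert $a_i=\psi(x_i)$, where $\psi=(\Sigma_p+t)^{-1}v$. The average inside the norm has mean $v-t\psi$ and total variance at most $\langle\psi,\Sigma_p\psi\rangle/m$. Therefore
$$\mathbf E\langle v,Av\rangle\le\Big(1+\frac1{mt}\Big)\langle\psi,\Sigma_p\psi\rangle+t\|\psi\|^2\le2\langle v,(\Sigma_p+t)^{-1}v\rangle.$$
The second inequality in (7) follows from $\Sigma_q\preceq C\Sigma_p$. Since $\mu\otimes\mu\preceq\Sigma_q$, we also obtain $\mathbf E\langle\mu,A\mu\rangle\le2C$.

The weights are $\alpha_i=\frac1m\langle\phi(x_i),A\nu\rangle$. Hence $\hat\tau=\langle\hat f,\nu\rangle$, where $\hat f=\frac1mA\sum_iy_i\phi(x_i)$. Write $\hat f=\bar f+\varepsilon$ with $\bar f=f-tAf$, so that $\|\bar f\|\le1$. Given $X_p$, the vector $\varepsilon$ has mean zero and covariance at most $A\hat\Sigma A/m\preceq A/m$. With $\zeta=\nu-\mu$,
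$$\hat\tau-\tau=-t\langle Af,\mu\rangle+\langle\varepsilon,\mu\rangle+\langle\bar f,\zeta\rangle+\langle\varepsilon,\zeta\rangle.$$
Given $X_p$, the vectors $\varepsilon$ and $\zeta$ are independent and centered, so all cross terms vanish in expectation. The four mean squares are at most, respectively,
$$t\,\mathbf E\langle\mu,A\mu\rangle\le2\lambda,\qquad \frac{\mathbf E\langle\mu,A\mu\rangle}m\le\frac2n,\qquad\|\Gamma\|,\qquad\frac{\mathrm{tr}(\Gamma\,\mathbf EA)}m\le\frac{2g\,\mathcal N(\lambda)}n.$$
For the second claim, use $\|\alpha\|_1^2\le m\|\alpha\|^2\le\langle\nu,A\nu\rangle$ and (7). ■

**Theorem 8** *Under Assumption 1, use the summary of Lemma 6 and the weights (6) with $\lambda=\lambda_*:=\max\{1/n,\ r_*/(nD)\}$. Then*
$$\mathcal R\le7\,\Psi(n,D).$$
*For $\Lambda\ge1$, the choice $\lambda=\max\{\lambda_*,\ 1/(D\Lambda^2)\}$ gives $\mathcal R\le7\Psi(n,D)+2/(D\Lambda^2)$ and $\mathbf E\|\alpha\|_1^2\le6C\Lambda^2$.*

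**Proof** Let $\lambda\ge\lambda_*$. The definition of $r_*$ gives $\lambda\ge w_{r_*}/r_*$. By (2), $\mathcal N(\lambda)\le2r_*$ and $\mathcal N(\lambda)\le1/\lambda\le n\le m'$. Lemma 7 with $g=1/D+1/m'$ now gives
$$\mathcal R\le2\lambda+\frac5n+\frac{w_D}{D^2}+\frac{4r_*}{nD},\qquad\mathbf E\|\alpha\|_1^2\le2C\Big(2+\frac1{D\lambda}\Big).$$
Both claims follow from $\lambda_*\le\Psi(n,D)$. ■

**Counting Bits** Suppose $\phi(\mathcal X)$ has a $1/m$-net of size $2^\ell$ known to both parties. We may assume $D\le m$, since $\Psi(n,m)\le4/n$. Move each point of the summary to the net, and round its coefficient down to a multiple of $1/(9Dm)$. This moves $\nu$ by at most $2/m$.

Since $\mathbf E\|\hat f\|^2\le1+1/(mt^2)\le1+m$, the estimate moves by at most $8/m$ in mean square. The weights move by at most $2/\sqrt m$ in $\ell_1$ norm. So Theorem 8 yields a weighting estimator with
$$B=O\big(D(\ell+\log m)\big)\quad\text{and}\quad\mathcal R=O(\Psi(n,D)).\tag{8}$$
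In particular, when $\ell=O(\log m)$, interaction and nonlinear use of the outcomes save at most a logarithmic factor in the number of bits.

### 4.3 Nonnegative Weights

For comparison we record what the standard analysis of KMM [11, 21] gives when the constraint is kept. Let $J_v(\alpha)=\|\sum_i\alpha_i\phi(x_i)-v\|^2+\|\alpha\|^2$.

**Theorem 9** *Under Assumption 1, let $\nu$ be as in Lemma 6 and let $\hat\alpha$ minimize $J_\nu$ over the probability simplex. Then $\mathcal R=O(1/n+w_D/D)$.*

**Proof** The mean squared error is at most $\mathbf EJ_\mu(\hat\alpha)$. For any $\alpha^0$ in the simplex, two applications of $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give
$$J_\mu(\hat\alpha)\le4J_\mu(\alpha^0)+6\|\nu-\mu\|^2.$$
If $\frac1m\sum_i\beta(x_i)\ge\frac12$, choose $\alpha^0_i\propto\beta(x_i)$. Then
$$J_\mu(\alpha^0)\le4\Big\|\frac1m\sum_i\beta(x_i)(\phi(x_i)-\mu)\Big\|^2+\frac4{m^2}\sum_i\beta(x_i)^2,$$
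and the right side has mean at most $8/n$. The complementary event has probability at most $4/n$ by Chebyshev's inequality, and $J_\mu\le5$ on the simplex. Finally, $\mathbf E\|\nu-\mu\|^2=\mathrm{tr}\,\Gamma$ is bounded in Lemma 6. ■

The rounding used for (8) adds only $O(1/m^2)$ to $\mathbf E\|\nu-\mu\|^2$, so the same bit count applies.

### 4.4 A One-Pass Summary

The worst-case value of $\Psi$ can be attained with a summary computed in time linear in $m'$. The construction is a control functional in the sense of [17].

Let $D\le m'/4$. Let $Z$ be the first $D$ control points, with kernel matrix $K_Z$. Let $\mu'$ be the mean feature vector of the next $D$ points, and $\mu''$ that of the remaining points. Set
$$\nu=\mu'+\sum_{z\in Z}a_z\phi(z),\qquad a=(K_Z+I)^{-1}\big(\langle\phi(z),\mu''-\mu'\rangle\big)_{z\in Z}.\tag{9}$$
This takes one pass, $O(m'D)$ kernel evaluations and one $D\times D$ linear solve.

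**Theorem 10** *Under Assumption 1 and $D\le m'/4$, the summary (9) and the weights (6) with $\lambda=\max\{1/n,(nD)^{-1/2}\}$ have risk $O(1/n+(nD)^{-1/2}+D^{-2})$.*

**Proof** Put $T=(I+\sum_{z\in Z}\phi(z)\otimes\phi(z))^{-1}$. Then $\nu=T\mu'+(I-T)\mu''$, so $\mathbf E[\nu|Z]=\mu$. Lemma 3 of [16], with sample size $D$, ridge parameter $1/D$ and features of norm at most one, states that
$$\mathbf E[T\Sigma_qT]\preceq\frac4D\,\Sigma_q\Big(\Sigma_q+\frac1D\Big)^{-1}.$$
The right side is at most $4\Sigma_q$ and at most $(4/D)I$. Also $(I-T)\Sigma_q(I-T)\preceq2\Sigma_q+2T\Sigma_qT$, and $\mu''$ averages at least $m'/2$ points. Hence
$$\Gamma\preceq\frac1D\,\mathbf E[T\Sigma_qT]+\frac{20}{m'}\Sigma_q.$$
So $\Gamma\preceq(9/D)\Sigma_q$ and $\|\Gamma\|\le4/D^2+20/m'$. Apply Lemma 7 with $\mathcal N(\lambda)\le1/\lambda$. ■

## 5 The Price of Nonnegative Weights

Negative weights are often ruled out because they extrapolate [7]. We now show that the gap between Theorems 8 and 9 cannot be closed in general. A short message says little about the direction in which $q$ is tilted. Signed weights can compensate by amplifying what it does say, whereas nonnegative weights are confined to roughly the convex hull of the treated points.

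**Theorem 11** *For every $m\ge8$ there is a set $\mathcal X_m$ of at most $3m^3$ unit vectors in $\mathbb R^m$ with the following properties. Take $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathcal X_m$ and $C=2$ in Assumption 1. Then $w_r\ge0.3$ for $r\le m/2$, and for all $B\ge1$ and $\Lambda\ge1$:*

*(a) every $B$-bit weighting estimator with $\mathbf E\|\alpha\|_1^2\le\Lambda^2$ on all instances has $\mathcal R\ge c/(B\Lambda^2\ln m)$;*

*(b) every $B$-bit weighting estimator with nonnegative weights has $\mathcal R\ge c/(B\ln m)$.*

**Proof** *The covariates.* Let $M=m^2$. For each integer $d$ with $\ln M\le d\le m$ we construct $u_1,\dots,u_M\in\{\pm1/\sqrt d\}^d$ such that
$$\Big\|\sum_ja_ju_j\Big\|\le8\|a\|_2+16\sqrt{\frac{\ln m}d}\,\|a\|_1\qquad\text{for all }a\in\mathbb R^M.\tag{10}$$
We use the usual net argument for restricted isometries [6]. Draw the $u_j$ uniformly and let $s=\lfloor d/\ln M\rfloor$. Fix $s$ indices and unit vectors $a\in\mathbb R^s$, $v\in\mathbb R^d$. By Hoeffding's inequality, $\sum_ja_j\langle u_j,v\rangle>4$ has probability at most $e^{-8d}$.

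Take a union bound over at most $M^s$ index sets and over $1/4$-nets of the two spheres, of sizes at most $9^s$ and $9^d$. The total is at most $\exp(d+2d\ln9-8d)<1$. So for some choice, every $s$ of the $u_j$ form a matrix of norm at most 8.

Sort the entries of $a\in\mathbb R^M$ by decreasing magnitude and split them into blocks of size $s$. The Euclidean norms of the blocks after the first sum to at most $\|a\|_1/\sqrt s$. Since $s\ge d/(4\ln m)$, this gives (10).

Let $\mathcal X_m$ contain all these vectors $\pm u_j$, for all $d$, padded with zeros, together with the $m$ coordinate vectors. The latter have kernel matrix at least $(1-e^{-1})I$. By (2), $w_r\ge(1-e^{-1})(1-r/m)$, which proves the claim about widths.

On the sphere, $k(x,x')-e^{-1}(1+\langle x,x'\rangle)$ is a positive semidefinite kernel. Hence the constant $e^{-1/2}$ lies in the unit ball of $\mathcal H$, and so does $x\mapsto e^{-1/2}\langle v,x\rangle$ for each unit vector $v$.

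*The instances.* For (a), let $d=\lceil2^{16}B\Lambda^2\ln m\rceil$. If $d>m$, the claim follows from (3). If $\mathcal R>2^{-14}/B$, it is immediate. Assume neither holds.

Let $p$ be the law of $\pm u_j$, with a uniform index and a uniform sign. Draw $S$ uniformly from $\{\pm1\}^d$, use standard Gaussian noise, and put
$$\beta(x)=1+\mathrm{sgn}\langle S,x\rangle,\qquad f(x)=\frac{\langle S,x\rangle}{\sqrt{ed}}.$$
The symmetry of $p$ makes $\beta$ a density, and gives $\tau=\mathbf E_p|\langle S,x\rangle|/\sqrt{ed}$. For fixed $x$, the variable $\langle S,x\rangle$ has second moment 1 and fourth moment at most 3. Its mean absolute value is thus at least $1/\sqrt3$, and
$$\mathbf E\tau\ge\frac1{2\sqrt{ed}}.\tag{11}$$

The weights are independent of the noise, so
$$\mathbf E(\hat\tau-\tau)^2=\mathbf E\|\alpha\|_2^2+\mathbf E\Big(\sum_i\alpha_if(x_i)-\tau\Big)^2.\tag{12}$$
The indices of the $m$ treated points are distinct with probability at least $1/2$, independently of $S$. Write $\mathbf E'$ for expectation given this event. Then (11) also holds for $\mathbf E'$. Each term on the right of (12) is at most $2\mathcal R$ under $\mathbf E'$, and $\mathbf E'\|\alpha\|_1^2\le2\Lambda^2$.

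*What the message reveals.* Condition on the indices and signs of the treated points and on the shared randomness. These are independent of $S$. Let $\bar S$ be the conditional mean of $S$ given, in addition, the message.

The coordinates of $S$ are independent, so their mutual informations with the message sum to at most $B\ln2$. By Pinsker's inequality, the $j$-th is at least half the conditional mean of $\bar S_j^2$. Hence $\mathbf E'\|\bar S\|^2\le2B$.

The weights are determined by the variables we conditioned on and the message. By Cauchy–Schwarz and (10),
$$\begin{aligned}\mathbf E'\sum_i\alpha_if(x_i)&=\frac1{\sqrt{ed}}\,\mathbf E'\Big\langle\bar S,\sum_i\alpha_ix_i\Big\rangle\\&\le\frac{\sqrt{2B}}{\sqrt{ed}}\Big(8\sqrt{2\mathcal R}+16\Lambda\sqrt{\frac{2\ln m}d}\Big)\le\frac1{\sqrt{ed}}\Big(\frac18+\frac18\Big).\end{aligned}$$
Together with (11) and Jensen's inequality, this gives $2\mathcal R\ge1/(16ed)$ and proves (a).

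For (b) we may assume $\mathcal R\le1/e$. The law of $\alpha$ depends on $(p,q)$ but not on $f$. Applying (12) to $f\equiv e^{-1/2}$ gives $\mathbf E(\sum_i\alpha_i-1)^2\le1$ for every admissible $(p,q)$. For nonnegative weights this implies $\mathbf E\|\alpha\|_1^2\le4$, so (a) applies with $\Lambda=2$. ■

## 6 Examples

**The Gaussian Kernel** A point of $\mathcal X_m$ takes $O(\log m)$ bits, so our upper and lower bounds meet there.

**Corollary 12** *In the setting of Theorem 11, for all $B\ge1$ and $\Lambda\ge1$, the smallest risk is as follows, up to factors polylogarithmic in $m$.*

| $B$-bit estimators | Mean squared error |
|---|---|
| All estimators, or all weighting estimators | $m^{-1}+(mB)^{-1/2}+B^{-2}$ |
| Weighting with $\mathbf E\lVert\alpha\rVert_1^2\le\Lambda^2$ | $m^{-1}+(mB)^{-1/2}+B^{-2}+(B\Lambda^2)^{-1}$ |
| Weighting with $\alpha\ge0$ | $m^{-1}+B^{-1}$ |

**Proof** The lower bounds are Theorems 4 and 11. For the upper bounds take $D\asymp B/\log m$ in (8). The first row is Theorem 8 and the third is Theorem 9. For the second, use Theorem 8 with parameter $\Lambda/5$ if $\Lambda\ge5$, and Theorem 9 otherwise. If $B=O(\log m)$, the estimate $0$ suffices. ■

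For example, up to logarithms, root mean squared error $m^{-1/3}$ takes $m^{2/3}$ bits with nonnegative weights and $m^{1/3}$ bits with signed weights. At the smaller size, the weights must have $\ell_1$ norm about $m^{1/6}$ on some instance.

**The Linear-Time Algorithms** Run LR, KMM or MEMM on $\mathcal X_m$ with $D$ features at $O(\log m)$ bits of precision. By Theorem 11(b), the worst-case root mean squared error is at least of order $1/(\sqrt D\log m)$. This holds for every regularizer, step size and number of passes, and for any features that do not depend on the controls or the outcomes.

By Theorem 4, root-$m$ accuracy on $\mathcal X_m$ requires $B=\Omega(m)$ for every estimator. An algorithm that evaluates all $D$ features at each treated point then needs $\Omega(m^2/\log m)$ time. Sparse features may avoid this time bound, but they cannot avoid the size bound.

**Smooth Kernels** If $w_r\asymp r^{1-a}$ with $a\ge1$, then
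$$\Psi(n,D)\asymp n^{-1}+(nD)^{-a/(a+1)}+D^{-(a+1)}.$$
Sobolev kernels of order $s>d/2$ on $[0,1]^d$ have $a=2s/d$ (see, e.g., [20]) and $\ell=O(\log m)$. For them, up to logarithms, root-$n$ accuracy needs and is achieved with $n^{d/(2s)}$ bits. The middle term is the nonparametric regression rate for a sample of size $nD$.

## 7 Conclusions

With a bounded density ratio and a regression function in the unit ball, the accuracy available from a bounded summary of the control group is given by the widths of the kernel through (1), up to the cost of encoding the summary. On a high-dimensional Gaussian example, this limit rules out root-$m$ accuracy from a sublinear summary. On the same example, the nonnegative weights used in [1] can be quadratically worse than the limit, and removing the simplex constraint from KMM attains it when the summary is balanced.

Two restrictions remain. Our upper bounds limit what is retained from the control group, but the weights (6) still solve an $m\times m$ system. We do not know whether the same risk is attainable with working memory close to $B$. Also, the lower bound for nonnegative weights is proved for one family of covariate sets, and we do not know exactly which kernels exhibit it.
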